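# Convexification of Monotonic Classifiers under Gaussian Noise and Certified Weakly Supervised Anomaly Localisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotonic networks trained with image labels have been observed to localise lesions, where equally accurate unconstrained networks fail. We give a mathematical account of this in a Gaussian noise model. Patient features are an arbitrary signal plus independent Gaussian noise. Healthy features are an unknown anatomy in a convex set plus a noise whose law is log-concave relative to that Gaussian.

Our main result is a convexification inequality in Gaussian space. It implies that in this model every classifier is matched by one with a convex healthy region and a random threshold, in worst-case specificity and, for all signals at once, in sensitivity. Monotonicity is preserved, and a fixed threshold at most doubles both errors. It follows that monotonic detection with a brightness margin has exactly the same attainable performance as detection with a certified localisation map. For monotonic Lipschitz scores, the best image-level separation equals the best pixel-level score that can be guaranteed from the two class distributions. The results hold at population level and give no bound on network size.

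*Keywords:* Monotonic network, Convexity, Counterfactual explanation, Weak supervision, Gaussian measure

## 1. Introduction

A classifier of medical images can be accurate without relying on the lesion. Attribution maps [2] and counterfactual examples [3] are used to check this, and are often thresholded to obtain a segmentation without annotated masks. These maps usually carry no guarantee, and several standard attribution methods provably fail on rich model classes [4].

In [1], a monotonic classifier is placed on top of features trained to be negative on healthy tissue. Its counterfactuals segment brain tumors with a Dice of 0.56, against 0.04 for non-monotonic networks of the same accuracy. This raises the question studied here: when does the success of a monotonic classifier imply that the lesion can be localised?

A second question concerns the architecture. ReLU networks with non-negative weights are convex, so concave units are added in [1, 5] to represent other monotonic functions (see also [6]). Yet convex networks classify well [7], and monotonic convex components have been used for explanation [8]. We show that the two questions are linked: in our model convexity costs no accuracy, and it makes the counterfactual correct.

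Convexity of optimal decisions is known in three narrower situations.

- Complete class theorems [9, 10, 11] give convex acceptance regions, and monotonic ones when all likelihood ratios are monotonic. The latter fails as soon as a local lesion is compared with a slightly brighter healthy image.
- Between two Gaussians with the same covariance, the best adversarially robust classifier is linear [12]. It depends on the signal, which is unknown here.
- The closest result is [13], where minimisers of $\int \big(F(\nabla u)+\frac12(u-f)^2\big)d\gamma$ are shown to be convex for convex $F,f$ and a Gaussian measure $\gamma$. This concerns gradient constraints under a single Gaussian measure. It offers another route to our domination theorem when the healthy noise is exactly $\gamma$ and the perturbations form a cone, but it does not treat other convex perturbation sets or other healthy laws.

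In this work, under the noise assumption of Section 2.1, we prove 1/ that every closed set can be replaced by one random convex set that has the same healthy mass and does no worse under every convex enlargement (Theorem 2.1). We deduce 2/ that convex classifiers with a random threshold dominate all monotonic or robust classifiers, for all signals simultaneously (Theorem 3.1). We then show 3/ that monotonic detection with a margin is equivalent to certified localisation (Theorem 3.3), and 4/ that image-level separation and guaranteed segmentation are in exact duality (Theorem 3.4). 5/ For white noise and lesions of constant contrast, we bound the loss relative to full supervision, independently of the dimension and of the law of the masks (Proposition 3.5).

## 2. Methodology

Section 2.1 describes the model and Section 2.2 states the main inequality. In Section 2.3, we show that a smoothed variational problem has a log-concave solution. Section 2.4 removes the smoothing.

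### 2.1. Healthy and pathological features

Features are vectors of $\mathbb R^n$, ordered coordinatewise, and $\mathbf 1$ is the all-ones vector. Let $\gamma=\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite and density $\varphi$, and let $Z\sim\gamma$. The healthy noise $H$ has law $P_0$. We assume throughout:

**Assumption (A).** $P_0$ has a log-concave density $\rho$ with respect to $\gamma$.

This covers $\gamma$ itself, every non-degenerate Gaussian with covariance at most $\Sigma$, and any of these conditioned on a convex set such as the negative orthant. It is stable under translation of $P_0$.

A patient has features $Z+s$. The signal $s\in\mathbb R^n$ is arbitrary, of any sign, and may be random if it is independent of $Z$. A healthy subject has features $H+b$, where $b$ lies in a non-empty convex set $\mathcal B$ and may depend on $H$.

A classifier is identified with its closed healthy region $R$. Its worst-case specificity and miss probabilities are

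$$\mathrm{spec}(R)=P_0\{h:\ h+\mathcal B\subset R\},\qquad \mathrm{miss}_s(R)=\mathbb P(Z+s\in R).$$

It is *monotonic* if $R$ is a down-set, meaning that $y\le x\in R$ implies $y\in R$. It is *convex* if $R$ is convex.

A norm ball $\mathcal B$ models adversarial perturbations. Our main case is

$$\mathcal B=\mathcal A+\{b:\ b\le\Lambda\mathbf 1\},\tag{1}$$

where $\mathcal A$ is a convex set of healthy anatomies and $\Lambda>0$ is a brightness margin. With $\mathcal A=\{0\}$, all non-positive anatomies are allowed, which reflects the negative-feature constraint of [1]. For a monotonic classifier, the worst-case specificity is then simply $\mathbb P(H+\Lambda\mathbf 1\in R)$.

### 2.2. A convexification inequality

For non-negative functions $w$ and $g$, write $(w\star g)(x)=\sup_b w(b)\,g(x-b)$. For indicators, $1_{\mathcal B}\star 1_D=1_{D+\mathcal B}$.

**Theorem 2.1.** *Assume (A), and let $g:\mathbb R^n\to[0,1]$ be upper semicontinuous. There is a log-concave $G:\mathbb R^n\to[0,1]$ such that $\int G\,dP_0=\int g\,dP_0$ and*

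$$\int (w\star G)\,d\gamma\ \le\ \int (w\star g)\,d\gamma\tag{2}$$

*for every upper semicontinuous log-concave $w:\mathbb R^n\to[0,\infty)$.*

Take $g=1_D$ with $D$ closed, and put $C_\theta=\{G>\theta\}$ with $\theta$ uniform on $(0,1)$. The sets $C_\theta$ are convex, and

$$\mathbb E\,P_0(C_\theta)=P_0(D),\qquad \mathbb E\,\gamma(C_\theta+\mathcal B)\le\gamma(D+\mathcal B)\quad\text{for all closed convex }\mathcal B .$$

The same family serves for every $\mathcal B$ and every translate of it, hence for every signal.

### 2.3. A smoothed problem with a log-concave solution

Fix $m\in(0,1)$. Let $\mathcal G$ be the set of measurable $F:\mathbb R^n\to[0,1]$ with $\int F\,dP_0=m$. We first recall a standard compactness property.

**Proposition 2.2.** *Every sequence of log-concave $G_k\in\mathcal G$ has a subsequence that converges almost everywhere to a log-concave $G\in\mathcal G$. The limit can be chosen so that $O=\{G>0\}$ is open and the convergence is locally uniform on $O$.*

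*Proof.* The convex sets $\{G_k\ge m/2\}$ have $P_0$-mass at least $m/2$. Their intersections with a large fixed ball therefore have volume bounded below, and contain balls of a fixed radius. Along a subsequence, they contain a common ball $B_0$.

Extract again so that the convex functions $U_k=-\log G_k\ge0$ converge in $[0,\infty]$ at every rational point. Let $O$ be the interior of the convex hull of the rational points with finite limit. Near each point of $O$, the $U_k$ are eventually uniformly bounded, hence equi-Lipschitz. They converge locally uniformly on $O$ to a convex function $U$.

If $x\notin\overline O$, then $U_k(x)\to\infty$. Otherwise a subsequence would be bounded on the convex hull of $x$ and $B_0$, which contains rational points outside $\overline O$. Since $\partial O$ is negligible, $G=e^{-U}1_O$ has the required properties. □

Call $w$ *polyhedral* if $-\log w$ is a maximum of finitely many affine functions with rational coefficients and tends to infinity at infinity. Such a weight is positive, bounded, integrable and log-concave, and $\log w$ is Lipschitz. There are countably many of them, say $w_1,w_2,\dots$

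For an integer $q\ge2$, we replace the supremum in $w_j\star F$ by an $L^q$ norm:

$$N_j^F(x)=\Big(\int w_j(b)^qF(x-b)^q\,db\Big)^{1/q},\qquad J_j(F)=\int N_j^F\,d\gamma .$$

Each $J_j$ is convex on $\mathcal G$. By dominated convergence, it is continuous under almost everywhere convergence.

The next proof uses Prékopa's theorem that a convolution of log-concave functions is log-concave [17]. It also uses the consequence of Hölder's inequality that sums and integrals of log-convex functions are log-convex. The idea of alternating these two facts comes from the entropic proofs of Caffarelli's contraction theorem [14, 15].

**Proposition 2.3.** *Assume (A), and let $\lambda_1,\dots,\lambda_q\ge0$. The functional*

$$\mathcal E(F)=\frac1q\int F^q\,d\gamma+\sum_{j\le q}\lambda_jJ_j(F)$$

*has a minimiser on $\mathcal G$ that is unique up to null sets, and this minimiser is log-concave.*

*Proof.* The constant $m$ is a log-concave element of $\mathcal G$. By Proposition 2.2, some $G$ minimises $\mathcal E$ among the log-concave elements of $\mathcal G$. We show that $G$ minimises $\mathcal E$ on all of $\mathcal G$. Uniqueness then follows from strict convexity.

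*A log-convex weight.* Put $N_j=N_j^G$. This function is positive, and log-concave by Prékopa's theorem. Its logarithm is Lipschitz, because $\log w_j$ is. Therefore

$$A_j(h)=\int w_j(b)^q\,N_j(h+b)^{1-q}\,\frac{\varphi(h+b)}{\varphi(h)}\,db$$

is finite. For fixed $b$, the factor $N_j(h+b)^{1-q}$ is log-convex in $h$, and $\varphi(h+b)/\varphi(h)$ is log-affine in $h$. Hence $A=1+\sum_j\lambda_jA_j$ is finite and log-convex. For measurable $f\ge0$, Tonelli's theorem gives

$$\int f A_j\,d\gamma=\int N_j(x)^{1-q}\Big(\int w_j(b)^q f(x-b)\,db\Big)d\gamma(x).\tag{3}$$

*An upper bound.* Young's inequality gives

$$N_j^F\le\tfrac1q(N_j^F)^qN_j^{1-q}+(1-\tfrac1q)N_j,$$

with equality for $F=G$. Applying (3) with $f=F^q$, we obtain

$$\mathcal E(F)-\mathcal E(G)\le\frac1q\int(F^q-G^q)A\,d\gamma .\tag{4}$$

Here $\int G^qA_j\,d\gamma=J_j(G)$ is finite.

*A lower bound.* Hölder's inequality gives

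$$\int w_j(b)^q\,(FG^{q-1})(x-b)\,db\le N_j^F(x)\,N_j(x)^{q-1}.$$

By (3), $J_j(F)\ge\int FG^{q-1}A_j\,d\gamma$, again with equality for $F=G$. Since also $(F^q-G^q)/q\ge(F-G)G^{q-1}$, we get

$$\mathcal E(F)-\mathcal E(G)\ge\int(F-G)\,G^{q-1}A\,d\gamma .\tag{5}$$

*Comparison of the bounds.* For $t>0$, define

$$\widetilde G=\min\big\{1,\ (t\rho/A)^{1/(q-1)}\big\}.$$

This function is log-concave, since $\rho$ is log-concave and $A$ is log-convex. Its $P_0$-integral is continuous in $t$, with limits $0$ and $1$ as $t\to0$ and $t\to\infty$. We choose $t$ so that $\widetilde G\in\mathcal G$.

At each $h$, the value $\widetilde G(h)$ is the unique minimiser of $A(h)y^q/q-t\rho(h)y$ over $y\in[0,1]$. Integrate against $\gamma$ and use $\int\widetilde G\,dP_0=\int G\,dP_0$. This gives $\int\widetilde G^qA\,d\gamma<\int G^qA\,d\gamma$ unless $\widetilde G=G$ almost everywhere. By (4), strict inequality would contradict the choice of $G$. Hence $G=\widetilde G$ almost everywhere.

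The optimality condition of the pointwise problem now reads $(G^{q-1}A-t\rho)(y-G)\ge0$ for all $y\in[0,1]$. Taking $y=F(h)$ and using (5), we find for every $F\in\mathcal G$

$$\mathcal E(F)-\mathcal E(G)\ge t\int(F-G)\,dP_0=0.\qquad\square$$

### 2.4. Proof of Theorem 2.1

Let $m=\int g\,dP_0$. If $m=0$, take $G=0$. If $m=1$, then $g=1$ on the support of $P_0$, which is convex, and we take for $G$ the indicator of this support. Assume now that $0<m<1$.

*Finitely many weights.* For fixed $q$, consider

$$\Psi(F)=\frac1q\int F^qd\gamma+q\sum_{j\le q}\big(J_j(F)-J_j(g)\big)_+^2 .$$

This functional is convex and continuous on $\mathcal G$, which is a closed bounded convex subset of $L^2(\gamma)$. It therefore has a minimiser $G_q$. Since $\Psi(G_q)\le\Psi(g)\le1$,

$$J_j(G_q)\le J_j(g)+q^{-1/2}\qquad(j\le q).\tag{6}$$

Let $F\in\mathcal G$. In $\Psi((1-\tau)G_q+\tau F)$, bound the first integral and each $J_j$ above by their chords. The resulting function of $\tau\in[0,1]$ is differentiable and minimal at $0$. Its derivative at $0$ is $\mathcal E(F)-\mathcal E(G_q)$, for the multipliers $\lambda_j=2q\,(J_j(G_q)-J_j(g))_+$. Thus $G_q$ minimises $\mathcal E$, and by Proposition 2.3 we may take it log-concave.

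*The limit $q\to\infty$.* Extract a limit $G$ of the $G_q$ by Proposition 2.2. Fix $j$, a point $x$, and $h\in O$. For a small closed ball $B\subset O$ centred at $h$,

$$N_j^{G_q}(x)\ge\mathrm{vol}(B)^{1/q}\inf_{h'\in B}w_j(x-h')\,G_q(h').$$

Letting $q\to\infty$, shrinking $B$ and taking the supremum over $h$ gives $\liminf_q N_j^{G_q}(x)\ge(w_j\star G)(x)$. In the other direction, $N_j^g\le\|w_j\|_{L^1}^{1/q}(w_j\star g)^{1-1/q}$. Fatou's lemma, dominated convergence and (6) now yield (2) for every polyhedral weight.

*General weights.* Suppose first that $w$ is not identically zero and has bounded support. Then $-\log w$ is a closed convex function with bounded domain, so it is the supremum of its rational affine minorants. These include $\pm b_i-K$ for $K$ large. Hence $w$ is a decreasing limit of polyhedral weights $w^{(k)}$.

We have $w^{(k)}\star g\downarrow w\star g$. Indeed, suppose that the limit at $x$ exceeds $t>0$. The sets $\{b:\ w^{(k)}(b)g(x-b)\ge t\}$ are then nested, compact and non-empty, and a common point shows that $(w\star g)(x)\ge t$. Since $w\star G\le w^{(k)}\star G$, dominated convergence gives (2).

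For an arbitrary $w$, apply this to $w\,1_{\{\|b\|\le r\}}$ and let $r\to\infty$, using monotone convergence. □

The random threshold cannot be removed from the set version. Take $n=1$, $P_0=\gamma=\mathcal N(0,1)$ and $D=\{|x|\ge t\}$ with $0<\gamma(D)<1/2$. An interval that has the same mass and does no worse under all translations must have zero barycentre. It is thus $[-c,c]$ with $c<t$. But then its enlargement by $[-\varepsilon,\varepsilon]$ has more mass than that of $D$ for small $\varepsilon$.

## 3. Results

### 3.1. Classification performance

**Theorem 3.1.** *Assume (A), and let $\mathcal B$ be non-empty and convex. For every classifier $R$, there are nested convex classifiers $(R_\theta)_{0<\theta<1}$ such that, for $\theta$ uniform,*

$$\mathbb E\,\mathrm{spec}(R_\theta)\ge\mathrm{spec}(R),\qquad \mathbb E\,\mathrm{miss}_s(R_\theta)\le\mathrm{miss}_s(R)\quad\text{for all }s\in\mathbb R^n .$$

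*The single classifier $R_{1/2}$ satisfies $1-\mathrm{spec}(R_{1/2})\le2(1-\mathrm{spec}(R))$ and $\mathrm{miss}_s(R_{1/2})\le2\,\mathrm{miss}_s(R)$ for all $s$. If $\mathcal B$ is a down-set, as in (1), every $R_\theta$ is monotonic.*

*Proof.* As healthy regions are closed, we may replace $\mathcal B$ by its closure. The set $D=\{h:\ h+\mathcal B\subset R\}$ is closed, and $D+\mathcal B\subset R$. Apply Theorem 2.1 to $1_D$, and let $R_\theta$ be the closure of $\{G>\theta\}+\mathcal B$. This set is convex, and it is a down-set if $\mathcal B$ is.

We have $\mathrm{spec}(R_\theta)\ge P_0(G>\theta)$, whose mean is $P_0(D)=\mathrm{spec}(R)$. Boundaries of convex sets are negligible, so

$$\mathbb E\,\mathrm{miss}_s(R_\theta)=\int(1_{\mathcal B-s}\star G)\,d\gamma\le\gamma(D+\mathcal B-s)\le\mathrm{miss}_s(R).$$

The bounds for $R_{1/2}$ are Markov's inequality applied to $1-G$ and to $1_{\mathcal B-s}\star G$. □

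For a given law of $s$ and given costs for the two errors, averaging over $\theta$ shows that some deterministic $R_\theta$ has risk at most that of $R$.

A closed convex down-set is a countable intersection of half-spaces $\{\langle\nu_k,x\rangle\le\beta_k\}$ with $\nu_k\ge0$. The first $K$ of them define the zero set of

$$\sum_{k\le K}\mathrm{ReLU}(\langle\nu_k,x\rangle-\beta_k).$$

This truncation does not lower the specificity, and each miss probability converges as $K\to\infty$. In this model, a random one-hidden-layer ReLU network with non-negative weights and biases therefore approaches the performance of any monotonic classifier. Depth and concave units may reduce the size, but they do not improve the attainable risk.

### 3.2. Counterfactual examples

In this section $\mathcal B$ is given by (1). We write an observed image as $x=h+p+\ell$, with healthy noise $h$, anatomy $p\in\mathcal A$ and lesion $\ell\in\mathbb R^n$. The lesion may depend on $h$ and $p$ in any way.

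**Proposition 3.2.** *Let $R$ be convex and monotonic. Suppose that $h+\mathcal B\subset R$ and $x=h+p+\ell\notin R$. Let $\alpha$ be the vector of least Euclidean norm such that $x-\alpha\in R$. Then $\alpha\ge0$ and*

$$\langle\alpha,\ell\rangle\ge\Lambda\|\alpha\|_1+\|\alpha\|_2^2 .$$

*Proof.* The projection onto $R$ satisfies $\langle\alpha,y-x+\alpha\rangle\le0$ for all $y\in R$. As $R$ is a down-set, this forces $\alpha\ge0$. Now take $y=h+p+\Lambda\mathbf 1$. □

For an $\ell_1$ counterfactual, as used in [1], the same argument certifies the non-negative normal of a hyperplane separating $x$ from $R$, rather than $\alpha$ itself.

To compare with all possible methods, call an *explainer* any rule that has a measurable alarm set and returns a probability vector $e(x)$ on the pixels at each alarm. It is *sound at $h$* if

$$\langle e(x),\ell\rangle\ge\Lambda\quad\text{for all }p\in\mathcal A\text{ and all }\ell\text{ such that }x=h+p+\ell\text{ raises an alarm.}$$

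Suppose that $\ell\le a$ on a mask $S$ and $\ell\le0$ elsewhere, with $a>0$. A sound explainer then places at least a fraction $\Lambda/a$ of its map inside $S$.

**Theorem 3.3.** *Assume (A) and (1).*

*Assertion 1: For every monotonic classifier $R$, there is an explainer, depending on a uniform random threshold, that is sound at $H$ with probability at least $\mathrm{spec}(R)$. For every $s$, it fails to raise an alarm on $Z+s$ with probability at most $\mathrm{miss}_s(R)$.*

*Assertion 2: For every explainer, there is a convex monotonic classifier $R$ such that $\mathrm{spec}(R)$ is the probability that the explainer is sound at $H$. For every $s$, $\mathrm{miss}_s(R)$ is at most the probability of no alarm on $Z+s$.*

*Proof.* For the first assertion, take $R_\theta$ from Theorem 3.1. Raise an alarm outside $R_\theta$ and return $e=\alpha/\|\alpha\|_1$, or any map if $R_\theta$ is empty. By Proposition 3.2, this rule is sound whenever $h+\mathcal B\subset R_\theta$.

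For the second assertion, let

$$R=\{y:\ \langle e(x),x-y\rangle\ge0\text{ for every alarm point }x\}.$$

This is a closed convex down-set. Soundness at $h$ means exactly that $h+\mathcal A+\Lambda\mathbf 1\subset R$, that is, $h+\mathcal B\subset R$. No alarm point is interior to $R$, and $\partial R$ is negligible. □

Monotonic detection with margin $\Lambda$ and certified localisation at contrast $\Lambda$ thus have the same attainable performance, although the first task involves no mask.

### 3.3. Weakly supervised segmentation

Soundness controls the precision of a map. To control recall as well, we turn to real-valued scores. Let $\mathcal U$ be the set of functions such that

$$u(x)-u(y)\le\|(x-y)_+\|_1\quad\text{for all }x,y.$$

These are the monotonic Lipschitz scores with gradient in $[0,1]^n$, so their gradients can be read as soft masks.

Let $X=Z+s$, with $s$ integrable and independent of $Z$. For $u\in\mathcal U$ and a measurable soft segmentation $\mu:\mathbb R^n\to[0,1]^n$, define

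$$\mathrm{gap}(u)=\mathbb E\,u(X)-\mathbb E\,u(H+\Lambda\mathbf 1),\qquad V(\mu)=\inf\ \mathbb E\,\langle\mu(X),X-H-\Lambda\mathbf 1\rangle .$$

The gap is an image-level quantity. The infimum in $V$ is over all couplings of $X$ and $H$, that is, over all lesion mechanisms $\ell=X-H$ compatible with the two class distributions.

The quantity $V$ is a guaranteed pixel-level score. If $\Lambda=a/2$ and $\ell=a1_S$, then

$$\langle\mu,\ell-\Lambda\mathbf 1\rangle=\tfrac a2\big(|S|-\|\mu-1_S\|_1\big).\tag{7}$$

For every such mechanism, it follows that $\mathbb E\|\mu(X)-1_S\|_1\le\mathbb E|S|-2V(\mu)/a$.

**Theorem 3.4.** *Assume (A). For every $u\in\mathcal U$, there is a convex $v\in\mathcal U$ with $\mathrm{gap}(v)\ge\mathrm{gap}(u)$ for all integrable laws of $s$ simultaneously. For each such law,*

$$\Gamma:=\max_{u\in\mathcal U}\mathrm{gap}(u)=\max_{v\in\mathcal U\ \mathrm{convex}}\mathrm{gap}(v)=\max_\mu V(\mu).$$

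*Every convex $v\in\mathcal U$ satisfies $V(\nabla v)\ge\mathrm{gap}(v)$. In particular, the gradient of a convex maximiser of the gap maximises $V$.*

*Proof.* Put $Y=H+\Lambda\mathbf 1$, whose law satisfies (A). For $\varepsilon>0$, let

$$u_\varepsilon=\max(u,-1/\varepsilon),\qquad g=e^{-1-\varepsilon u_\varepsilon},\qquad w(b)=e^{-\varepsilon\|b_+\|_1}.$$

Then $0<g\le1$, and $w\star g=g$ because $u_\varepsilon\in\mathcal U$. Let $G$ be given by Theorem 2.1 for the law of $Y$, and write $w\star G=e^{-1-\varepsilon v_\varepsilon}$. The function $v_\varepsilon$ is finite and convex. It belongs to $\mathcal U$ because $b\mapsto\|b_+\|_1$ is subadditive. From $w\star G\ge G$, and from (2) applied to the translates of $w$, we get for every fixed $s$

$$\mathbb E\,e^{-\varepsilon v_\varepsilon(Y)}\ge\mathbb E\,e^{-\varepsilon u_\varepsilon(Y)},\qquad \mathbb E\,e^{-\varepsilon v_\varepsilon(Z+s)}\le\mathbb E\,e^{-\varepsilon u_\varepsilon(Z+s)}.$$

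Let $W$ be $Y$ or $Z+s$. It has a finite exponential moment, and $|f(W)-f(0)|\le\|W\|_1$ for $f\in\mathcal U$. Hence $-\varepsilon^{-1}\log\mathbb E\,e^{-\varepsilon f(W)}=\mathbb E f(W)+O(\varepsilon)$, uniformly over $f\in\mathcal U$. Therefore

$$\mathbb E\,v_\varepsilon(Z+s)-\mathbb E\,v_\varepsilon(Y)\ge\mathbb E\,u_\varepsilon(Z+s)-\mathbb E\,u_\varepsilon(Y)-O(\varepsilon).$$

By the Arzelà–Ascoli theorem, $v_\varepsilon-v_\varepsilon(0)$ converges to a convex $v\in\mathcal U$ along a sequence $\varepsilon\to0$ that does not depend on $s$. Passing to the limit and then integrating over $s$ proves the first claim. The same compactness shows that $\Gamma$ is attained, hence attained by a convex score.

A convex $v\in\mathcal U$ is differentiable at $X$ almost surely, and $v(X)-v(Y)\le\langle\nabla v(X),X-Y\rangle$ under every coupling. Thus $V(\nabla v)\ge\mathrm{gap}(v)$.

Finally, the cost $\|(x-y)_+\|_1$ is continuous, vanishes on the diagonal and satisfies the triangle inequality. Kantorovich duality [18, Theorem 5.10] therefore reads

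$$\Gamma=\inf_{\text{couplings}}\mathbb E\|(X-Y)_+\|_1 .\tag{8}$$

Since $\langle\mu,d\rangle\le\|d_+\|_1$ for $\mu\in[0,1]^n$, we have $V(\mu)\le\Gamma$ for every $\mu$. □

For the quadratic cost, convexity of transport potentials is tied to Caffarelli's theorem [14, 16]. Theorem 3.4 gives such a statement for the one-sided $\ell_1$ cost.

We now compare this guarantee with full supervision. The competing estimator may know the law of the masks exactly.

**Proposition 3.5.** *Let $P_0=\gamma=\mathcal N(0,\sigma^2I)$, $s=a1_S$ and $\Lambda=a/2$, where the mask $S$ is independent of $Z$ and has any law. Put $k=\mathbb E|S|$. Suppose that, at some contrast $a_0>0$, an estimator satisfies $\mathbb E|\widehat S(Z+a_01_S)\,\triangle\,S|\le\eta k$. Then every convex $v\in\mathcal U$ with $\mathrm{gap}(v)\ge\Gamma-\xi$ satisfies*

$$\mathbb E\|\nabla v(X)-1_S\|_1\le\Big(\eta+\frac{2a_0}{a}\sqrt{1+\eta}\Big)k+\frac{2\xi}{a}.$$

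*Proof.* Take any coupling of $X$ and $H$, and extend it with $(S,Z)$ drawn from their conditional law given $X$. Let $Z'\sim\gamma$ be independent of all these variables, and put $T=\widehat S(Z'+a_01_S)$. Since $T$ is independent of $Z$, identity (7) gives

$$\mathbb E\|(X-H-\Lambda\mathbf 1)_+\|_1\ge\mathbb E\langle1_T,X-H-\Lambda\mathbf 1\rangle\ge\tfrac a2(1-\eta)k-\mathbb E\langle1_T,H\rangle .$$

We bound the last term by mutual information, as in [19]. By data processing,

$$I(T;H)\le I(Z'+a_01_S;S)\le \frac{a_0^2k}{2\sigma^2}.$$

For all $t>0$, the Donsker–Varadhan inequality gives

$$t\,\mathbb E\langle1_T,H\rangle-\tfrac12t^2\sigma^2\,\mathbb E|T|\le I(T;H).$$

As $\mathbb E|T|\le(1+\eta)k$, optimising in $t$ yields $\mathbb E\langle1_T,H\rangle\le a_0k\sqrt{1+\eta}$. By (8), $\Gamma\ge\frac a2(1-\eta)k-a_0k\sqrt{1+\eta}$. We conclude with $V(\nabla v)\ge\Gamma-\xi$ and (7), for the coupling $H=Z$. □

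The bound does not involve $n$ or $\sigma$. It therefore applies to extended lesions whose individual pixels lie far below the noise level.

The convexification is not explicit. For a trained non-convex network, a variant of integrated gradients [20] gives a computable map. Its guarantee covers only lesions that are independent of the noise.

**Proposition 3.6.** *Let $P_0=\gamma$ and $u\in\mathcal U$, and let $s$ be integrable and independent of $Z$. With $Z'\sim\gamma$, set*

$$\mu_u(x)=\int_0^1\mathbb E\,\nabla u\big(tx+\sqrt{1-t^2}\,Z'+(1-t)\Lambda\mathbf 1\big)\,dt .$$

*Then $\mathbb E\langle\mu_u(Z+s),s-\Lambda\mathbf 1\rangle=\mathrm{gap}(u)$.*

*Proof.* For $x=Z+s$ and given $s$, the argument of $\nabla u$ has the law of $Z+\Lambda\mathbf 1+t(s-\Lambda\mathbf 1)$. The left-hand side is thus the integral over $[0,1]$ of the derivative of $t\mapsto\mathbb E\,u(Z+\Lambda\mathbf 1+t(s-\Lambda\mathbf 1))$. □

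By (7), the bound of Proposition 3.5 also holds for $\mu_u$, for every $u\in\mathcal U$ with $\mathrm{gap}(u)\ge\Gamma-\xi$.

### 3.4. Role of the assumptions

**Without monotonicity, accuracy does not imply localisation.** Take $n=2N$ and standard white noise. Each of the first $N$ pixels belongs to $S$ independently with probability $\pi=N^{-1/3}$, and $s=1_S$.

The statistic $\sum_{i\le N}x_i-\sum_{i>N}x_i$ ignores uniform brightness. Its mean is $0$ on healthy images and $N^{2/3}$ on patients, with standard deviation $O(\sqrt N)$. It therefore classifies with vanishing errors at every brightness.

However, $\mathbb P(i\in S\mid X)\le2\pi e^{X_i}$ for $N\ge8$, and $\mathbb E\,e^{\max_{i\le N}Z_i}\le e^{\sqrt{2\log N}}$. Every probability map computed from $X$ thus has expected mass at most $2\pi\,e^{1+\sqrt{2\log N}}$ inside $S$, and this tends to $0$.

**Without convexity, the counterfactual can be wrong.** Take standard white noise, $\mathcal A=\{0\}$, $\Lambda=1/2$ and $s=1_S$, for a fixed $S$ of size $k$ with $n\notin S$. The monotonic classifier

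$$R=\Big\{\sum_{i\in S}x_i\le 3k/4\Big\}\cup\{x_n\le-k^{1/4}\}$$

has vanishing errors as $k\to\infty$. A patient image lies at Euclidean distance about $\sqrt k/4$ from the first set and about $k^{1/4}$ from the second. With probability tending to one, both its Euclidean and its $\ell_1$ counterfactual change only the healthy pixel $n$.

**Some condition on the healthy law is needed.** Let $b$ be uniform among binary vectors with $k$ ones, and let $S$ be a uniform set of $k$ further pixels. Put $H=b+Z$, $X=H+1_S$ and $\Lambda=1/2$.

The score $\sum_i\min\{(x_i-\frac12)_+,\frac12\}$ belongs to $\mathcal U$, and its gap tends to $k/2$ as $\Sigma\to0$. Yet $\mathbb P(i\in S\mid X)\le1/2$ for every $i$, so $V(\mu)\le0$ for every $\mu$. The duality of Theorem 3.4 fails for this healthy law, which violates (A).

## 4. Conclusion

We proved a convexification inequality in Gaussian space and applied it to healthy versus pathological classification. Under Assumption (A), with Gaussian patient noise and a convex set of healthy perturbations, convex classifiers with a random threshold lose nothing against any other classifier, for any signal. The accuracy of a monotonic classifier at a brightness margin can therefore be converted into a localisation certificate, and the conversion also works in reverse. For Lipschitz scores, the best image-level gap equals the best guaranteed segmentation score.

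These results support the use of monotonicity in [1], and suggest training a convex monotonic head against brightened healthy features. They do not show that the features of a given encoder satisfy (A). The networks obtained use biases, so they are not calibrated in the sense of [1]. Their size is not controlled, and exponential lower bounds are known for monotonic and convex networks in other settings [21, 22]. The cost of convexification in size remains open.
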